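# Oracle Complexity of Model-Free Two-Stage Beamforming in Passive IRS-Assisted Systems with Fixed Channel Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many short-term precoding problems must be solved, and how accurately, to learn an $\epsilon$-stationary configuration of a passive intelligent reflecting surface (IRS). We use the two-stage model of the iZoSGA algorithm, with a black-box utility, a second-stage value that is smooth in the channel, and an effective channel of fixed real dimension $n\ge4$. Suppose that the number $S$ of IRS parameters is at least of order $\epsilon^{-2}\log(1/\epsilon)$, and that a sufficiently large number of channel probes, polynomial in $1/\epsilon$, is free. Then the optimal worst-case number of oracle calls is $\Theta(\epsilon^{-3n/(n+1)})$. If calls of tolerance at least $\delta$ are also free, the optimal number of finer calls is $\Theta(\min\{\delta,\epsilon^{3/(n+1)}\}\epsilon^{-3})$ for $\delta\gtrsim\epsilon\sqrt{\log(1/\epsilon)}$, and zero for $\delta\lesssim\epsilon$. The lower bounds hold for all randomized algorithms and use constructed utilities and channels. The matching algorithm probes each of $O(S\epsilon^{-n-2})$ channel states three times. For bounded channels with bounded density, its total number of calls grows by at most a factor $O(\log^2(1/\epsilon))$ when the second-stage value is nonsmooth, which covers sumrate maximization. All constants depend on $n$.

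## I. Introduction

A passive IRS is tuned slowly, while the transmitter recomputes its precoder for every channel realization. Learning the IRS parameters is therefore a two-stage stochastic program. It consumes two resources: channel probes, and solutions of a nonconvex precoding problem, produced by a solver such as WMMSE [5].

The ZoSGA method [2] learns without a channel model, from three probes and one exact solve per iteration. Pougkakiotis, Hashmi and Kalogerias [1] allowed the solver to miss the solution set. If the average distance is $\bar\delta$, their algorithm, iZoSGA, reaches stationarity $\epsilon+O(\sqrt{\bar\delta})$ after a number of solves of order $\epsilon^{-4}$ times a power of $S$. Their experiments suggest that cheap solves can often replace accurate ones, and they propose adapting the solver's quality to save energy. Later work treats the sumrate [3] and nonsmooth objectives [4]. These upper bounds leave open how many solves are necessary, and at what accuracy.

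General complexity theory does not settle the question. Under mean-squared smoothness, $\epsilon^{-3}$ stochastic gradients are sufficient [6] and necessary [7]. For general smooth stochastic objectives, order $S\epsilon^{-4}$ function values are necessary [8]. Biased gradients produce an error floor linear in the bias [9], and lower bounds for that model appear in [10]. Multilevel estimators reduce the cost of controlling the bias [11], [12].

These results charge for information about an $S$-dimensional objective. In two-stage beamforming, the solver sees the IRS only through an $n$-dimensional effective channel. One solve is thus informative about many configurations and states, and the lower bounds above do not apply to the number of solves.

*In this work*, we show that the optimal number of solves is
$$\Theta\big(\epsilon^{-3n/(n+1)}\big).$$
This holds for fixed $n\ge4$, a black-box utility, a second-stage value that is smooth in the channel, large $S$, and a large polynomial probing budget. The rate is below both $\epsilon^{-3}$ and the cost $\epsilon^{-n}$ of tabulating the solver. In the same setting, we find how many accurate solves remain necessary when cheap ones are free. We also find the optimal total work when tolerance $\delta$ costs $\delta^{-p}$, up to logarithms if $p\ge1$.

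The main contribution is the lower bound, which must survive free channel probing and arbitrary reuse of solves. It builds on bump functions with random signs, as in Bakhvalov's integration bounds (see [14]), and on chains with hidden directions [7], [15], [16]. Its new ingredient couples the two: the channel discloses each link of the chain only to a learner who presents a password stored in the second-stage value. The algorithm combines multilevel interpolation [13] with recursive variance reduction [6], a pairing related to [12]. It samples grid channels instead of observed ones, which removes $S$ from the number of solves.

These are worst-case statements. The hard instances are not sumrate problems. The algorithm's constants and probing cost grow exponentially with $n$, so it is not a practical proposal for the large networks simulated in [1].

Section II fixes the model, and Section III analyzes the algorithm. Section IV proves the lower bound. Section V combines the two, and Section VI concludes.

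*Notation:* Complex vectors are identified with real ones, $\|\cdot\|$ is the Euclidean or induced norm, and $e_i$ is a coordinate vector. The closed unit ball of $\mathbb R^m$ is $\mathbb B^m$. We write $\nabla H\in\mathbb R^{S\times n}$ for the transposed Jacobian in $\theta$. Unless stated otherwise, $c,C>0$ depend only on $n$ and may change between occurrences.

## II. Problem Formulation and Preliminary Results

### A. Problem Formulation

As in [1], the problem is
$$\max_{\theta\in\Theta}\ f(\theta)\triangleq\mathbb E\{V(H(\theta,\omega))\},\qquad V(z)\triangleq\max_{W\in\mathcal W}F(W,z).\tag{2SP}$$
Here $\Theta\subset\mathbb R^S$ contains the IRS parameters, $\mathcal W\subset\mathbb R^d$ contains the precoders, and $H(\theta,\omega)\in\mathbb R^n$ is the effective channel in state $\omega$. In [1], $n=d=2M_U$, where $M_U$ is the number of antenna–user pairs. We fix $n\ge4$ and allow any $d$.

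**Definition 1.** An *inexact oracle* is a map $(z,\delta)\mapsto\widetilde W\in\mathcal W$, defined for $z\in\mathbb R^n$ and $\delta\ge0$, such that
$$\operatorname{dist}\big(\widetilde W,\ \arg\max_{W\in\mathcal W}F(W,z)\big)\le\delta .$$
A *call* at $z$ with *tolerance* $\delta$ returns $\widetilde W$, $F(\widetilde W,z)$ and $\nabla F(\widetilde W,z)$.

An algorithm knows $\Theta$ and $\mathcal W$, and may be adaptive and randomized. Besides calling the oracle, it can draw states and make two kinds of *queries*:

- A *probe* returns $H(\theta,\omega)$, for any $\theta\in\mathbb R^S$ and any state drawn so far.
- An *evaluation* returns $F$ and its derivatives at any $(W,z)$.

The algorithm has *budget* $Q$ if it never makes more than $Q$ queries. Thus $F$ is a black box. Some such restriction is needed, since a learner with a complete description of $F$ and unlimited computation needs no oracle.

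### B. Assumptions

Let $Z=[-1,1]^n$.

**Assumption 1.**

- **(A1)** $F$ is $C^2$, and $|F|$, $\|\nabla F\|$, $\|\nabla^2F\|$ are at most $1$.
- **(A2)** $\mathcal W$ is compact, and $\Theta$ is compact and convex.
- **(A3)** Each $H(\cdot,\omega):\mathbb R^S\to Z$ is $C^2$ and $1$-Lipschitz, with a $1$-Lipschitz Jacobian.
- **(A4)** $V-\frac12\|\cdot\|^2$ is concave.
- **(A5)** The drawn states are independent copies of $\omega$.

These are the conditions of [1] with global, normalized bounds, except that (A4) imposes weak concavity in the channel instead of in $\theta$. For $d=n$ they define a subclass of the problems in [1], so our lower bound applies to that class too.

### C. Technical Results

**Lemma 1.** Under Assumption 1, $\nabla V$ exists, is $1$-Lipschitz and has norm at most $1$. A call with tolerance $\delta$ satisfies $\|\nabla_zF(\widetilde W,z)-\nabla V(z)\|\le\delta$. Moreover, $\nabla f=\mathbb E\{\nabla H\,\nabla V(H)\}$ is $2$-Lipschitz.

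*Proof.* The function $V+\frac12\|\cdot\|^2$ is a maximum of convex functions. A function that is both $1$-weakly convex and $1$-weakly concave has a $1$-Lipschitz gradient [18]. If $W^*$ is optimal at $z$, then $F(W^*,\cdot)$ touches $V$ from below at $z$, so $\nabla V(z)=\nabla_zF(W^*,z)$. The remaining claims follow from (A1), (A3) and dominated convergence. ∎

We use the stationarity measure of [1], [17]. If $\nabla f$ is $\rho$-Lipschitz on $\Theta$, set
$$\theta^+=\arg\max_{\theta'\in\Theta}\{f(\theta')-\rho\|\theta'-\theta\|^2\},\qquad \mathcal G(\theta)=2\rho\|\theta^+-\theta\|.$$
This is the gradient norm of the Moreau envelope with parameter $1/(2\rho)$. Under Assumption 1 we take $\rho=2$. An algorithm is *$\epsilon$-accurate* if its output $\hat\theta\in\Theta$ satisfies $\mathbb E\,\mathcal G(\hat\theta)\le\epsilon$ for every instance and every oracle.

**Lemma 2.** Let $\theta\in\Theta$, and let $\nabla f$ be $\rho$-Lipschitz on $\Theta$.

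(i) For all $\theta'\in\Theta$, $\langle\nabla f(\theta^+),\theta'-\theta^+\rangle\le\mathcal G(\theta)\|\theta'-\theta^+\|$.

(ii) If $\bar\theta$ maximizes $\langle G,\cdot\rangle$ over $\{\theta'\in\Theta:\|\theta'-\theta\|\le r\}$, then
$$\mathcal G(\theta)\le \frac2r\big(f(\bar\theta)-f(\theta)\big)+3\rho r+4\|G-\nabla f(\theta)\|.$$

*Proof.* Put $D=\theta^+-\theta$. Optimality gives $\langle\nabla f(\theta^+)-2\rho D,\theta'-\theta^+\rangle\le0$, which proves (i).

Taking $\theta'=\theta$ and using smoothness gives $\langle\nabla f(\theta),D\rangle\ge\rho\|D\|^2$. Hence some feasible step $s$ with $\|s\|\le r$ satisfies
$$\langle\nabla f(\theta),s\rangle\ge r\mathcal G(\theta)/2-\rho r^2 .$$
Indeed, take $s=rD/\|D\|$ if $\|D\|\ge r$, and $s=0$ otherwise. Using $G$ instead of $\nabla f(\theta)$ loses at most $2r\|G-\nabla f(\theta)\|$, and the Taylor remainder is at most $\rho r^2/2$. This proves (ii). ∎

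## III. Algorithm and Convergence Analysis

### A. A Multilevel Zeroth-order Ascent

Let $h_\ell=2^{-\ell}$ and $Z_\ell=Z\cap h_\ell\mathbb Z^n$. For $k\in Z_\ell$, define
$$\lambda_{\ell,k}(z)=\prod_{i=1}^n\big(1-|z_i-k_i|/h_\ell\big)_+ .$$
On $Z$ these functions sum to one, and at most $2^n$ are nonzero at any point. They satisfy $\sum_k|\lambda_{\ell,k}(z)-\lambda_{\ell,k}(z')|\le C\|z-z'\|/h_\ell$.

Let $g_{\ell,k}$ be the gradient $\nabla_zF$ returned by a call at $k$ with tolerance $h_\ell$. Set
$$I_\ell=\sum_{k\in Z_\ell}\lambda_{\ell,k}\,g_{\ell,k},\qquad \Delta_{\ell,k}=g_{\ell,k}-I_{\ell-1}(k).$$
Computing one $\Delta_{\ell,k}$ takes at most $2^n+1$ calls. Fix levels $0\le L\le J$, and write $h=h_L$ and $r=h_J$. Interpolation at level $\ell$ reproduces $I_{\ell-1}$, so on $Z$,
$$I_J=\sum_k\lambda_{L,k}\,g_{L,k}+\sum_{\ell=L+1}^J\sum_k\lambda_{\ell,k}\,\Delta_{\ell,k}.\tag{1}$$
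Lemma 1 gives
$$\sup_Z\|I_\ell-\nabla V\|\le Ch_\ell,\qquad\|\Delta_{\ell,k}\|\le Ch_\ell.\tag{2}$$

For a family $M=(M_k)_{k\in Z_\ell}$ of $S\times n$ matrices, let $|M|_1=\sum_k\|M_k\|$. The routine $\mathrm{Sample}_\ell(M,N)$ draws $N$ independent nodes with probabilities $p_k=\|M_k\|/|M|_1$ and averages $M_k\Delta_{\ell,k}/p_k$. It returns zero if $M=0$. Its mean is $\sum_kM_k\Delta_{\ell,k}$, and by (2) its variance is at most
$$Ch_\ell^2\,|M|_1^2/N.\tag{3}$$

**Algorithm 1.** The inputs are $\theta_0\in\Theta$, the levels $L\le J$, and weights $a_\ell\in(0,1]$ for $L<\ell\le J$. Set $T=r^{-2}$, $B=Sr^{-n}$, $\mu=rS^{-3/2}$ and $q_\ell=h_\ell/r$. Compute the table $(g_{L,k})_{k\in Z_L}$. Then, for $t=0,\dots,T-1$:

1. Draw $B$ states $\omega_i$ and independent $U_i\sim\mathcal N(0,I)$. With three probes per state, form
$$Y_i=\frac{H(\theta_t+\mu U_i,\omega_i)-H(\theta_t-\mu U_i,\omega_i)}{2\mu},\qquad \hat A^t_{\ell,k}=\frac1B\sum_i\lambda_{\ell,k}(H(\theta_t,\omega_i))\,U_iY_i^\top .$$
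2. For each $\ell>L$, set
$$G^t_\ell=\begin{cases}\mathrm{Sample}_\ell(\hat A^t_\ell,\lceil q_\ell^2/a_\ell\rceil),& q_\ell\text{ divides }t,\\ G^{t-1}_\ell+\mathrm{Sample}_\ell(\hat A^t_\ell-\hat A^{t-1}_\ell,\lceil q_\ell/a_\ell\rceil),&\text{otherwise.}\end{cases}$$
3. Set $G^t=\sum_k\hat A^t_{L,k}g_{L,k}+\sum_{\ell>L}G^t_\ell$. Let $\theta_{t+1}$ maximize $\langle G^t,\theta\rangle$ over $\theta\in\Theta$ with $\|\theta-\theta_t\|\le r$.

Return a uniformly chosen element of $\theta_0,\dots,\theta_{T-1}$.

### B. Convergence Analysis

Let $\bar G^t$ be obtained from $G^t$ by replacing each $G^t_\ell$ with $\sum_k\hat A^t_{\ell,k}\Delta_{\ell,k}$. By (1),
$$\bar G^t=\frac1B\sum_iU_iY_i^\top I_J(H(\theta_t,\omega_i)).$$

**Lemma 3.** Under Assumption 1,
$$\mathbb E\|\bar G^t-\nabla f(\theta_t)\|^2\le Cr^2,\qquad \mathbb E|\hat A^t_\ell|_1^2\le C,\qquad \mathbb E|\hat A^t_\ell-\hat A^{t-1}_\ell|_1^2\le Cq_\ell^{-2}.$$

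*Proof.* Condition on $\theta_t$. By (A3), $\|Y_i-\nabla H(\theta_t,\omega_i)^\top U_i\|\le\mu\|U_i\|^2/2$. Replacing $Y_i$ by its linearization therefore changes $\bar G^t$, and $\hat A^t_\ell$ in the norm $|\cdot|_1$, by at most $B^{-1}\sum_i\mu\|U_i\|^3$. This has $L^2$ norm at most $Cr\le C/q_\ell$, so we may make the replacement.

For any fixed matrix $M$, we have $\mathbb E\|UU^\top M\|_F^2=(S+2)\|M\|_F^2$. Thus $\bar G^t$ has variance at most $(S+2)/B\le3r^2$. Its mean $\mathbb E\{\nabla H\,I_J(H)\}$ is within $Cr$ of $\nabla f(\theta_t)$, by (2).

The mean of $\hat A^t_{\ell,k}$ is $A_{\ell,k}(\theta_t)$, where $A_{\ell,k}(\theta)=\mathbb E\{\lambda_{\ell,k}(H)\nabla H\}$. By (A3),
$$|A_\ell(\theta_t)|_1\le1,\qquad |A_\ell(\theta_t)-A_\ell(\theta_{t-1})|_1\le Cr/h_\ell=C/q_\ell .$$
Finally, Cauchy–Schwarz and $\sum_k\lambda_{\ell,k}^2\le1$ give
$$\mathbb E|\hat A^t_\ell-A_\ell(\theta_t)|_1^2\le|Z_\ell|\,\frac{n(S+2)}B\le Cq_\ell^{-n}\le Cq_\ell^{-2}.$$
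The triangle inequality completes the proof. ∎

**Theorem 1.** Let Assumption 1 hold and $\sum_\ell a_\ell\le1$. Then Algorithm 1 achieves $\mathbb E\,\mathcal G(\hat\theta)\le Cr$ with $3Sr^{-n-2}$ probes and no evaluations. The table takes at most $Ch^{-n}$ calls, of tolerance $h$. Level $\ell>L$ takes at most $Ch_\ell/(a_\ell r^3)$ calls, of tolerance $h_\ell$ or $2h_\ell$.

In particular, for every $S$ and $\epsilon\le1$, some $\epsilon$-accurate algorithm makes at most $C\epsilon^{-3n/(n+1)}$ calls.

*Proof.* The difference $G^t-\bar G^t$ is the sum, over levels, of the sampling errors since the last multiple of $q_\ell$. Each error has mean zero given everything preceding it, so the errors are orthogonal in $L^2$.

By (3) and Lemma 3, the first error at level $\ell$ has second moment at most $Ca_\ell r^2$. Fewer than $q_\ell$ errors follow it, each with second moment at most $Ca_\ell r^2/q_\ell$. Together with the first bound of Lemma 3, this gives $\mathbb E\|G^t-\nabla f(\theta_t)\|^2\le Cr^2$. Averaging Lemma 2(ii) yields
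$$\mathbb E\,\mathcal G(\hat\theta)\le\frac{2\,\mathbb E\{\max_\Theta f-f(\theta_0)\}}{rT}+Cr,\tag{4}$$
which is at most $Cr$ because $|f|\le1$.

Since $q_\ell$ divides $T$, level $\ell$ samples at most $4Tq_\ell/a_\ell$ nodes. This proves the counts. Normalized weights $a_\ell\propto\sqrt{h_\ell}$ give $\sum_\ell h_\ell/a_\ell\le Ch$, so the total is at most $C(h^{-n}+hr^{-3})$. Take $r$ to be a small constant multiple of $\epsilon$, and $h\asymp\epsilon^{3/(n+1)}$. ∎

### C. Dispensing with Weak Concavity

For the sumrate, $V$ can have kinks where the best set of served users changes. A bounded channel density compensates for them.

**Theorem 2.** Replace (A4) by the condition that $H(\theta,\omega)$ has a density bounded by $\bar p$ for every $\theta\in\Theta$. Then $\nabla f$ is $\rho$-Lipschitz on $\Theta$. For $\epsilon\le1/2$, a variant of Algorithm 1 achieves $\mathbb E\,\mathcal G(\hat\theta)\le\epsilon$ with $CS\epsilon^{-n-2}$ probes and $C\epsilon^{-3n/(n+1)}\log^2(1/\epsilon)$ calls. Here $\rho$ and $C$ depend only on $n$ and $\bar p$.

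*Proof.* The function $\bar V=V+\frac12\|\cdot\|^2$ is still convex. Call $y$ a *$\delta$-gradient at $z$* if $\operatorname{dist}(y+z,\partial\bar V(z))\le\delta$. Then $g_{\ell,k}$ is an $h_\ell$-gradient at $k$, including at nodes outside $Z$. With $R=8nh_\ell$, define
$$o_{\ell,k}=20n^2h_\ell+\sum_{i=1}^n\langle g_{\ell,k+Re_i}-g_{\ell,k-Re_i},e_i\rangle .$$
These numbers have two properties.

(a) $\sum_{k\in Z_\ell}o_{\ell,k}\le Ch_\ell^{1-n}$.

(b) $o_{\ell,k}\ge h_\ell$, and any two $2h_\ell$-gradients at points within sup-distance $4h_\ell$ of $k$ differ by at most $Co_{\ell,k}$.

Property (a) follows by telescoping along grid lines, since $\|g_{\ell,k}\|\le1$.

For (b), choose $s_i^\pm\in\partial\bar V(k\pm Re_i)$ within $h_\ell$ of $g_{\ell,k\pm Re_i}+k\pm Re_i$. The numbers $\langle s_i^+-s_i^-,e_i\rangle$ are nonnegative and sum to at most $o_{\ell,k}-h_\ell$. Subtract from $\bar V$ a supporting affine function at $k$. The result is nonnegative, and its values at $k\pm Re_i$ sum to at most $R\langle s_i^+-s_i^-,e_i\rangle\le Ro_{\ell,k}$. By convexity, it is at most $Ro_{\ell,k}$ on the convex hull of these $2n$ points, which contains the sup-norm ball of radius $8h_\ell$ about $k$. Its subgradients on the ball of radius $4h_\ell$ thus have norm at most $2no_{\ell,k}$. This proves (b).

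Let $k_\ell(z)$ be a nearest node of $Z_\ell$. By (a) and the density bound,
$$\mathbb E\,o_{\ell,k_\ell(H(\theta,\omega))}\le Ch_\ell\qquad(\theta\in\Theta).$$
Since $V$ is Lipschitz and differentiable almost everywhere, $\nabla f=\mathbb E\{\nabla H\,\nabla V(H)\}$ on $\Theta$. Applying (b) with $h_\ell/2<\|\theta-\theta'\|\le h_\ell$ shows that $\nabla f$ is $C$-Lipschitz. Applying it with $\ell=J$ gives $\mathbb E\|I_J(H)-\nabla V(H)\|\le Cr$. Hence the first bound of Lemma 3 persists.

Enlarge the table by a margin $8nh$, so that all $o_{L,k}$ are known. In $\mathrm{Sample}_\ell$, use the fixed probabilities $p_k\propto\bar o_k\triangleq o_{L,k_L(k)}$. By (b), $\|\Delta_{\ell,k}\|\le C\min\{o_{\ell,k},\bar o_k\}$. By (a), $\sum_{k\in Z_\ell}\bar o_k\le Chh_\ell^{-n}$. Therefore
$$\sum_k\frac{\|\Delta_{\ell,k}\|^2}{p_k}\le C\Big(\sum_k\bar o_k\Big)\Big(\sum_ko_{\ell,k}\Big)\le Chh_\ell^{1-2n}.\tag{5}$$

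The event $\lambda_{\ell,k}(H)\ne0$ has probability at most $Ch_\ell^n$. The estimates in Lemma 3, applied to one node, now give
$$\|A_{\ell,k}\|\le Ch_\ell^n,\qquad\|A_{\ell,k}(\theta_t)-A_{\ell,k}(\theta_{t-1})\|\le Ch_\ell^n/q_\ell,$$
$$\mathbb E\|\hat A^t_{\ell,k}-A_{\ell,k}(\theta_t)\|^2\le C(h_\ell^nr^n+r^2h_\ell^{2n})\le Ch_\ell^{2n}/q_\ell^2 .$$
A sampling error has second moment at most $N^{-1}\sum_k\mathbb E\|M_k\|^2\|\Delta_{\ell,k}\|^2/p_k$. By (5), the sampling bounds in the proof of Theorem 1 hold with an extra factor $h/h_\ell$.

Choose $a_\ell=h_\ell/(Jh)$. Then (4) holds again, and the number of calls is at most $C(h^{-n}+J^2hr^{-3})$. Choose $r$ and $h$ as before. ∎

**Remark 1.** Theorem 2 applies to the weighted sumrate. Multiply it by a small constant and by smooth nonnegative cutoffs in $W$ and $z$, equal to one on $\mathcal W$ and $Z$. This enforces (A1), only rescales $f$, and keeps every oracle valid.

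## IV. A Matching Lower Bound

Fix $\epsilon\le c$, $Q\ge1/\epsilon$ and $\delta\in(0,\infty]$. Throughout this section, assume
$$h\triangleq\min\{\delta,\epsilon^{3/(n+1)}\}\ge C\epsilon\sqrt{\log Q},\qquad S\ge C\epsilon^{-2}\log Q,\tag{6}$$
with $c$ sufficiently small and $C$ sufficiently large.

The instance has $K$ stages. Each has an $m$-bit password, stored as slopes of $V$ in $m$ cells of size $h$. These slopes produce a gradient of order $h/\sqrt m$, which permits $m\asymp(h/\epsilon)^2$. Each stage raises $f$ by order $\epsilon h$, which permits $K\asymp1/(\epsilon h)$. The resulting $h\epsilon^{-3}$ cells fit in $Z$ when $h^{n+1}\lesssim\epsilon^3$.

### A. The Hard Instances

Let $a,\beta,c_1\in(0,1]$ be small constants, chosen in this order and depending only on $n$. Set
$$m=\Big\lfloor\Big(\frac{a\beta h}{1024\,\epsilon}\Big)^2\Big\rfloor,\qquad K=\Big\lfloor\frac{c_1}{\epsilon h}\Big\rfloor,\qquad m'=\lceil 1024\log Q\rceil,\qquad\gamma=\frac{h^2}{2\sqrt m}.$$
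The hidden data are:

- signs $\sigma_{t,j}$ for $1\le t\le K$ and $1\le j\le m$, forming passwords $u_t=(\sigma_{t,j})_j/\sqrt m$;
- unit vectors $v_t\in\{\pm1/\sqrt{m'}\}^{m'}$ for $1\le t\le K$;
- unit vectors $w_{t,j}\in\{\pm1/\sqrt d\}^d$ for $0\le t\le K$ and $1\le j\le m$.

We also put $\sigma_{0,j}=0$, and write $[t]=t\bmod2$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define
$$b(s)=\chi(s+1)-\chi(s),\qquad \bar b(s)=\int_{-\infty}^sb,$$
$$\kappa(x)=1-\chi\Big(\frac{\|x\|-1}2\Big),\qquad\Pi(x)=\kappa(x)x .$$
Then $b\ge0$ is supported in $[-\frac34,\frac12]$, $b(0)=1$, and $\sum_{t=0}^Kb(\tau-t)=1$ for $\tau\in[0,K]$. The cutoff $\kappa$ equals $1$ for $\|x\|\le\frac32$ and $0$ for $\|x\|\ge2$. In every dimension, $\|\Pi\|\le2$ and the first two derivatives of $\Pi$ are bounded by absolute constants.

*A long tube.* Condition (A3) prevents the channel from turning sharply, so we lay the cells along a coil. Let $D=\lfloor1/(32h)\rfloor-1$. List $\{1,\dots,D\}^{n-1}$ in snake order as $p_0,\dots,p_R$, so that consecutive points are lattice neighbors. Put
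$$\Gamma(\alpha)=p_l+\chi(\alpha-l)(p_{l+1}-p_l)\qquad\text{for }\alpha\in[l,l+1],$$
and extend $\Gamma$ by constants outside $[0,R]$. For $q,\zeta\in\mathbb R^{n-1}$, define
$$\Phi(\alpha,q)=(q_1\cos2\pi\alpha,\ q_1\sin2\pi\alpha,\ q_2,\dots,q_{n-1}),$$
$$\Lambda(s,\zeta)=\Phi\big(hs,\ \tfrac14\mathbf 1+8h\Gamma(hs)+h\zeta\big).$$

**Lemma 4.** The map $\Lambda$ is a diffeomorphism from $(0,R/h)\times\{\|\zeta\|<\frac52\}$ onto an open subset of $\{z\in Z:\|z\|>\frac14\}$. The first two derivatives of $h\Lambda^{-1}$ are bounded by $C$.

*Proof.* On this domain, the second argument of $\Phi$ lies in $(\frac14,\frac12)^{n-1}$. There $\Phi$ has local inverses $z\mapsto(\alpha,q)$ with bounded first and second derivatives. The identity $h(s,\zeta)=(\alpha,\,q-\frac14\mathbf 1-8h\Gamma(\alpha))$ gives the derivative bounds.

It remains to prove injectivity. If two distinct points have the same image, their values $\alpha=hs$ and $\alpha'=hs'$ differ by a nonzero integer, and $\|\Gamma(\alpha)-\Gamma(\alpha')\|<5/8$. These two points of $\Gamma$ lie at the same fraction $\lambda$ along two different edges of the snake. Edges without a common vertex are at distance at least $1$. Consecutive edges leave their common vertex in orthogonal or opposite directions, giving distance at least $\sqrt{\lambda^2+(1-\lambda)^2}\ge1/\sqrt2$. Both bounds exceed $5/8$. ∎

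*The second stage.* For $1\le j\le m$ and $i\in\{0,1\}$, put $s_{j,i}=1+(2j-2+i)(K+2)$. Since $h^{n+1}\le\epsilon^3$ and $R\ge ch^{1-n}$, a small $c_1$ ensures
$$2m(K+2)\le Cc_1h\epsilon^{-3}\le R/h .$$
For $0\le t\le K$, let *cell* $(t,j)$ be the image under $\Lambda$ of
$$\big(s_{j,[t]}+t+[-\tfrac34,\tfrac12]\big)\times\{\|\zeta\|\le2\}.$$
The intervals are disjoint and lie in $(0,R/h)$, so the cells are disjoint. Define $V_{t,j}$ to be zero outside its cell, and inside it by
$$V_{t,j}(\Lambda(s,\zeta))=h^2\,b(s-s_{j,[t]}-t)\,\kappa(\zeta)\,(2+\sigma_{t,j}\zeta_1).$$
This function is smooth and nonnegative. With $V_0(z)=z_1\kappa(8z)$ and $\mathcal W=\mathbb B^d$, let
$$F(W,z)=aV_0(z)+a\sum_{t,j}\chi\big(\langle w_{t,j},\Pi(W/h)\rangle\big)V_{t,j}(z).$$
In cell $(t,j)$, the precoder $hw_{t,j}$ is optimal. Outside the cells, every precoder is optimal. Hence $V=aV_0+a\sum_{t,j}V_{t,j}$.

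The oracle returns $hw_{t,j}$ if $z$ lies in cell $(t,j)$ and the tolerance is below $h$. Otherwise it returns $0$. This satisfies Definition 1. Since $F=aV_0$ for $\|W\|\le h/4$, calls of tolerance at least $h$ reveal no hidden data.

*The first stage.* Write $\theta=(h/\beta)X$, where $X=(\tau,x^0,x^1,y_1,\dots,y_K)$. Let
$$\Theta=(h/\beta)\mathcal X,\qquad\mathcal X=[0,K]\times(\mathbb B^m)^2\times(\mathbb B^{m'})^K .$$
This uses $1+2m+Km'\le S$ coordinates. Any further coordinates are fixed to zero in $\Theta$ and ignored by $H$. The diameter of $\Theta$ is $O(1/\epsilon)$, at most the order $\sqrt S$ of the usual box of IRS phases.

For $1\le t\le K$, put
$$\xi_t=\langle u_t,\Pi(x^{[t]})\rangle,\qquad\eta_t=\langle v_t,\Pi(y_t)\rangle,\qquad\chi_t=\chi(\eta_t).$$
Set also $\chi_0=1$, $b_t=b(\tau-t)$ and $P=\sum_{t=0}^Kb_t\chi_t$. Define
$$\Psi(X)=A_0\sum_{t=0}^K\bar b(\tau-t)(2\chi_t-1)+P\sum_{t=1}^Kb_t\,\chi(\xi_t)(1+\eta_t),\tag{7}$$
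where $A_0$ is an absolute constant fixed in Lemma 6.

Think of stage $t$ as complete when $\chi_t=1$. The first sum pushes $\tau$ forward over complete stages and backward over incomplete ones. The second pulls $y_t$ toward $v_t$, but only if $P>0$ and $x^{[t]}$ correlates with the password $u_t$.

The state equals $0$ with probability $1/2$, and each pair $(j,i)$ with probability $1/(4m)$. The channel is
$$H(\theta,0)=\gamma\Psi(X)\,e_1,\qquad H(\theta,(j,i))=\Lambda\Big(s_{j,i}+\tau,\ \frac{\Pi(4hx^i_j)}{4h}\,e_1\Big).$$
Only $H(\cdot,0)$ depends on hidden data.

### B. Lower Bound Analysis

**Lemma 5.** For suitable $a,\beta,c_1$, every such instance satisfies Assumption 1. On $\Theta$,
$$f(\theta)=\frac{ah^2}2+\frac{a\gamma}2\,\bar\Psi(X),\qquad\bar\Psi\triangleq\Psi+\sum_{t=1}^Kb_t\xi_t.\tag{8}$$

*Proof.* By Lemma 4, the value, gradient and Hessian of $V_{t,j}$ are bounded by $Ch^2$, $Ch$ and $C$. Each derivative in $W$ contributes a factor $C/h$. The cells are disjoint, so a small $a$ gives (A1) and (A4).

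As a function of $hX=\beta\theta$, each $H(\cdot,(j,i))$ has first and second derivatives bounded by $C$. Its values lie in $Z$, because $|\Pi|/4\le\frac12$.

At any $\tau$, at most two of the $b_t$ have a nonzero value or derivative. The Hessian of the first sum in (7) with respect to $(y_1,\dots,y_K)$ is block diagonal. Therefore, on the whole space,
$$|\Psi|\le CK,\qquad\|\nabla\Psi\|\le C\sqrt K,\qquad\|\nabla^2\Psi\|\le C.$$
We have $\gamma\le h^2$. Provided that $\gamma K\le1$, the first two derivatives of $H(\cdot,0)$ are thus bounded by $C\beta\gamma\sqrt K/h\le C\beta$ and $C\beta^2\gamma/h^2\le C\beta^2$. Choose $\beta$ so that all channel derivative bounds are at most $1$. Since $\gamma\le C\epsilon h$, we can then choose $c_1$ so that $\gamma K\le1$ and $\gamma|\Psi|\le\frac18$. This gives (A3), and also $V(H(\theta,0))=a\gamma\Psi$.

For $\theta\in\Theta$, we have $H(\theta,(j,i))=\Lambda(s_{j,i}+\tau,x^i_je_1)$. Hence
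$$V(H(\theta,(j,i)))=ah^2\sum_{t:\,[t]=i}b_t\,(2+\sigma_{t,j}x^i_j).$$
Averaging over the states and using $\sum_{t=0}^Kb_t=1$ gives (8). ∎

**Lemma 6.** For a suitable absolute constant $A_0$, every $\theta\in\Theta$ with $\mathcal G(\theta)\le2\epsilon$ has $\eta_K>\frac14$.

*Proof.* By (8), gradients of $f$ equal those of $\bar\Psi$ multiplied by $a\beta h/(4\sqrt m)\ge256\epsilon$. Let $X^+=\beta\theta^+/h$. Lemma 2(i) gives
$$\langle\nabla\bar\Psi(X^+),X'-X^+\rangle\le\tfrac1{128}\|X'-X^+\|\qquad\text{for all }X'\in\mathcal X.\tag{9}$$
We work at $X^+$ until the last step. There $\Pi$ acts as the identity and $1+\eta_t\ge0$. Hence every term of $\bar\Psi$ has nonnegative partial derivatives in each $\xi_t$ and $\eta_t$.

Call $t\ge1$ *active* if $b_t\ge\frac18$. For such $t$, all other $b_s$ of the same parity vanish. Thus $\nabla_{x^{[t]}}\bar\Psi=\lambda u_t$ with $\lambda\ge\frac18$. Moving $x^{[t]}$ to $u_t$ in (9) gives $\lambda(1-\xi_t)\le\frac1{64}$. So $\xi_t\ge\frac78$ and $\chi(\xi_t)=1$.

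It follows that $\nabla_{y_t}\bar\Psi=\lambda'v_t$ with $\lambda'\ge P/8$. If $P\ge\frac14$, moving $y_t$ to $v_t$ in (9) gives $\eta_t\ge\frac12$. In that case $\chi_t=1$ for all active $t$. Recall that $\chi_0=1$, and note that at most one index has $0<b_t<\frac18$. Therefore
$$P<\tfrac14\qquad\text{or}\qquad P\ge\tfrac78 .$$

Next, $|\partial_\tau\bar\Psi-A_0(2P-1)|\le C_0$ for an absolute constant $C_0$ independent of $A_0$. Take $A_0=2C_0+2$. If $P<\frac14$, then $\partial_\tau\bar\Psi\le-1$, so (9) forces $\tau=0$. But $P=1$ at $\tau=0$, a contradiction. Hence $P\ge\frac78$ and $\partial_\tau\bar\Psi\ge1$, so (9) forces $\tau=K$. Then $K$ is active, and $\eta_K\ge\frac12$ at $X^+$.

Finally, $\|X-X^+\|=\beta\mathcal G(\theta)/(4h)\le\epsilon/(2h)<\frac14$, which proves the claim. ∎

**Theorem 3.** Let $\epsilon\le c$, $Q\ge1/\epsilon$ and $d\ge1$, and suppose that (6) holds. For every $\epsilon$-accurate algorithm with budget $Q$, there are an instance satisfying Assumption 1 and an oracle for which
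$$\mathbb E\big\{\#\text{calls of tolerance below }\delta+\#\text{evaluations}\big\}\ \ge\ c\,\min\{\delta,\epsilon^{3/(n+1)}\}\,\epsilon^{-3}.$$
If $d\ge C\log Q$, the bound holds for those calls alone.

*Proof.* Suppose first that $d\ge C\log Q$. Draw all hidden signs independently and uniformly. The law of the states does not depend on them, so we may condition on the state sequence and on the algorithm's internal randomness.

*An ideal run.* We run the algorithm against a simulator that reveals data by three rules.

1. A call of tolerance below $h$ in cell $(t,j)$ *opens* the cell and reveals $\sigma_{t,j}$ and $w_{t,j}$.
2. Stage $t\ge1$ is *unlocked* once at least $m/256$ of its cells are open. Then $u_t$ is revealed.
3. If $\nu\ge0$ is the largest index such that stages $1,\dots,\nu$ are unlocked, then $v_1,\dots,v_\nu$ are revealed.

The simulator answers truthfully, with two exceptions. It answers an evaluation in an unopened cell as if $F=aV_0$. It answers a probe of state $0$ after replacing, in (7) and in $P$, each $\chi(\xi_t)$ with $t$ locked and each $\chi_t$ with $t>\nu$ by zero.

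These answers depend only on revealed data. The only terms needing a check are those with $t>\nu$ in the second sum of (7). The term $t=\nu+1$ vanishes because that stage is locked. If $t\ge\nu+2$ and $b_t>0$, then $b_s=0$ for all $s\le\nu$, so the modified $P$ is zero.

Each decision to reveal also depends only on data already revealed. Consequently, given the history of the ideal run, the unrevealed signs remain independent and uniform.

*Comparison with the real run.* Call a probe, or the output, *bad* if $\xi_t>\frac14$ for some locked $t$, or $\eta_t>\frac14$ for some $t>\nu$. Call an evaluation bad if it lies in an unopened cell $(t,j)$ and $\langle w_{t,j},\Pi(W/h)\rangle>\frac14$. Since $\chi$ and all its derivatives vanish on $(-\infty,\frac14]$, the two runs coincide unless a query is bad.

For a locked stage, the revealed coordinates contribute at most $2\sqrt{1/256}=\frac18$ to $\xi_t$. The remainder is a Rademacher sum whose squared coefficients total at most $4/m$. By Hoeffding's inequality, it exceeds $\frac18$ with probability at most $e^{-m/512}$. The corresponding bounds for an unrevealed $v_t$ and $w_{t,j}$ are $e^{-m'/128}$ and $e^{-d/128}$. The probability that any query or the output is bad is therefore at most
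$$(Q+1)\big(Ke^{-m/512}+Ke^{-m'/128}+e^{-d/128}\big)\le\tfrac1{10}.$$
Here we used $K\le Q^2$, and that (6) makes $m$ a large multiple of $\log Q$.

*Counting.* Suppose that, on every instance, the expected number of calls of tolerance below $\delta$ is at most $mK/1024$. By Markov's inequality, there are fewer than $mK/256$ such calls with probability at least $\frac34$. Only these calls can open cells, since $h\le\delta$.

If, in addition, nothing is bad, then $\nu<K$ and the output has $\eta_K\le\frac14$. Lemma 6 gives $\mathcal G(\hat\theta)>2\epsilon$. Averaged over the instances,
$$\mathbb E\,\mathcal G(\hat\theta)\ge2\epsilon\big(\tfrac34-\tfrac1{10}\big)>\epsilon,$$
contradicting $\epsilon$-accuracy. Since $mK\ge ch\epsilon^{-3}$, the bound follows.

For arbitrary $d$, let evaluations open cells too, and count them with the calls. No evaluation is then bad, the term $e^{-d/128}$ disappears, and the rest of the argument is unchanged. ∎

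## V. Controlling the Cost of the Inexact Oracle

In the next two corollaries, Assumption 1 holds and
$$\epsilon\le c,\qquad S\ge C\epsilon^{-2}\log Q,\qquad CS\epsilon^{-n-2}\le Q\le\exp(\epsilon^{-1/2}).$$
We also assume either that $d\ge C\log Q$, or that $F$ is accessed only through oracle calls, as in iZoSGA. The latter case includes $d=n$. Costs are minimax expected costs over $\epsilon$-accurate algorithms with budget $Q$.

**Corollary 1.** The optimal total number of calls is $\Theta(\epsilon^{-3n/(n+1)})$. If calls of tolerance at least $\delta$ are free, the optimal number of other calls is
$$\begin{cases}0,&\delta\le c\epsilon,\\ \Theta(\delta\,\epsilon^{-3}),&C\epsilon\sqrt{\log Q}\le\delta\le\epsilon^{3/(n+1)},\\ \Theta(\epsilon^{-3n/(n+1)}),&\delta\ge\epsilon^{3/(n+1)}.\end{cases}$$

*Proof.* Since $n\ge4$ and $\epsilon$ is small, $C\epsilon\sqrt{\log Q}\le C\epsilon^{3/4}\le\epsilon^{3/(n+1)}$. Theorem 3 therefore gives the lower bounds.

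For the upper bounds, apply Theorem 1 with $r\asymp\epsilon$. If $\delta\le r$, every call is free. In the middle range, choose $\delta\le h_L<2\delta$ and $a_\ell\propto\sqrt{h_\ell}$. The table is then free, and the other levels take at most $C\delta\epsilon^{-3}$ calls. In the last range, use the total count. ∎

For polynomial budgets, the transition is abrupt. A cheap oracle of tolerance $c\epsilon$ suffices by itself. Once its tolerance is larger by a factor of order $\sqrt{\log(1/\epsilon)}$, at least order $\epsilon^{-2}$ finer solves become necessary.

**Corollary 2.** Suppose that a call of tolerance $\delta$ costs $\delta^{-p}$, with $p>0$. Up to constants depending on $n$ and $p$, the optimal total cost satisfies the following bounds.

| Cost exponent | Lower bound | Upper bound |
|---|---|---|
| $p<1$ | $\epsilon^{-3(n+p)/(n+1)}$ | $\epsilon^{-3(n+p)/(n+1)}$ |
| $p=1$ | $\epsilon^{-3}$ | $\epsilon^{-3}\log^2(1/\epsilon)$ |
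| $p>1$ | $\epsilon^{-2-p}(\log Q)^{-(p-1)/2}$ | $\epsilon^{-2-p}$ |

*Proof.* For each $\delta$ in the middle range of Corollary 1, the cost is at least $c\delta^{1-p}\epsilon^{-3}$. Use the right endpoint if $p\le1$ and the left endpoint otherwise.

For the upper bounds, take $a_\ell\propto h_\ell^{(1-p)/2}$, $r\asymp\epsilon$ and $h_L\asymp\epsilon^{3/(n+1)}$ in Theorem 1. The cost is at most
$$Ch_L^{-n-p}+Cr^{-3}\Big(\sum_{\ell=L+1}^Jh_\ell^{(1-p)/2}\Big)^2 .$$
Summing the series gives the three cases. ∎

The restriction on the probing budget cannot be removed from Theorem 3.

**Proposition 1.** Under Assumption 1, with no bound on the number of probes, $C\epsilon^{-3n/(n+3)}$ calls suffice for $\epsilon$-accuracy, for all $\epsilon\le1$.

*Proof.* Exact calls on $Z_L$ give the values $V(k)$. Their multilinear interpolant $\hat V$ satisfies $|\hat V-V|\le Ch_L^2$ on $Z$, by Lemma 1. Estimate $\mathbb E\hat V(H(\theta,\omega))$ on a finite $h_L^2$-net of $\Theta$, using enough probes that the expected maximum error is at most $h_L^2$. The empirical maximizer $\theta_0$ satisfies $\mathbb E\{\max_\Theta f-f(\theta_0)\}\le Ch_L^2$.

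Run Algorithm 1 from $\theta_0$, with $a_\ell\propto\sqrt{h_\ell}$, for only $T=(h_L/r)^2$ iterations. By (4), its accuracy is $Cr$. It makes at most $C(h_L^{-n}+(h_L/r)^3)$ calls. Take $r\asymp\epsilon$ and $h_L\asymp\epsilon^{3/(n+3)}$. ∎

Thus a learner who can search the channel law exhaustively needs polynomially fewer solves, in the worst case, than one limited to polynomially many probes.

## VI. Conclusions

For black-box two-stage problems with a smooth second-stage value, fixed channel dimension $n\ge4$, many IRS parameters and a large polynomial probing budget, the optimal number of second-stage solves is $\Theta(\epsilon^{-3n/(n+1)})$. The same construction limits what can be saved by mixing cheap and accurate solves, as proposed in [1].

Two questions remain. Our hard instances have finitely many states, so they do not show that Theorem 2 is tight for channels with bounded density or for the sumrate. We also do not know whether the optimal number of solves can be attained with three probes per state and far fewer than $S\epsilon^{-n-2}$ states.
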